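# Backward regression for fully nonlinear equations: a sharp threshold for stable value function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fitted value iteration for fully nonlinear parabolic equations, such as those of stochastic control with controlled volatility. The question is whether the error is controlled by how well the function class approximates the solution, uniformly in the number $N$ of time steps.

The answer is decided by the Lipschitz constant $\theta$ of the nonlinearity in the Hessian, measured in Frobenius norm. For every $\theta>0$, ordinary least squares can amplify the approximation error exponentially in $N$. For every $\theta<1$, a least-squares loss on increments satisfies an oracle inequality for arbitrary convex classes. Its constant is independent of $N$ and of the dimension, and polynomially many samples suffice. For every $\theta>1$, in high enough dimension, each quadratic loss is exponentially unstable on some uniformly parabolic equation.

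## 1 Introduction

Many learning methods for high-dimensional control problems and parabolic equations proceed backward in time. At each step they apply a Bellman operator to the current estimate and regress the result onto a function class. Since every fitted function generates the labels for the next regression, errors can compound. Consider the equation
$$\partial_tV+\mathcal LV+f(t,x,V,\nabla V,\nabla^2V)=0,\qquad V(T,\cdot)=g, \tag{1}$$
where $\mathcal L$ generates a diffusion that we can simulate, and take $N$ steps of size $h=T/N$. If the driver $f$ does not depend on the Hessian, the approximation error is known to grow at most polynomially in $N$ [LGW06, HPW20].

Hessian dependence appears as soon as the control affects the volatility. Regression and neural network schemes are widely used in this case [FTW11, KLP14, GZZ15, PWG21], but the semilinear analysis does not extend to them. Estimating a Hessian requires weights of order $1/h$, which cancel the step size in front of $f$. A direct estimate in $\mathbb L^2$ therefore loses a constant factor at every step. The convergence theory for exact conditional expectations uses the supremum norm instead, and least-squares projections can expand that norm. To our knowledge, the following question has remained open, even with a polynomial loss in $N$:

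> *When can backward regression solve a fully nonlinear equation as accurately as the function class approximates its solution?*

**Contributions:** Let $\theta$ be the Lipschitz constant of $f$ in its Hessian argument, in Frobenius norm, with the second-order part of $\mathcal L$ normalized to $\Delta$.

- For every $\theta>0$, ordinary least squares can be exponentially unstable (Theorem 1). The example has constant coefficients, two actions, three features and infinite data.
- For every $\theta<1$, the Bellman operator is $(1+O(h))$-Lipschitz in a discrete energy norm. Regression in this norm has an approximation factor independent of $N$ and $d$ (Theorem 2) and polynomial sample complexity (Theorem 3). The function class need not be closed under the Bellman operator.
- The threshold $\theta=1$ is sharp among all quadratic losses chosen before the equation and the features (Theorem 4). Above it, instability occurs even for linear, uniformly parabolic equations whose exact scheme is monotone.

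Section 2 sets up the problem and Section 3 derives the algorithm. The results are stated in Section 4 and proved in Section 5.

**Notation:** We write $|\cdot|$ for Euclidean and Frobenius norms, and $B:\Gamma=\operatorname{tr}(B^\top\Gamma)$. The norm and inner product of $\mathbb L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $\mathbb L^2(\mu)$ projection onto the closure of a convex class $\mathcal G$ is $\Pi_{\mathcal G}$. It acts entrywise on vector and matrix fields, and $\operatorname{dist}(w,\mathcal G)=\|w-\Pi_{\mathcal G}w\|$.

### 1.1 Related work

**Fully nonlinear equations:** The time discretization we use is due to Fahim, Touzi and Warin [FTW11]. Their Monte Carlo analysis assumes an estimator of conditional expectations that is accurate for all bounded inputs, which regression on a given class does not provide. Guo, Zhang and Zhuo [GZZ15] widen the range of monotone schemes and implement them by least squares. Kharroubi, Langrené and Pham [KLP14] give a partial error analysis of regression with randomized controls. A neural backward scheme is studied numerically in [PWG21].

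**Semilinear equations:** For one-step schemes, squared approximation errors are summed over the steps in [LGW06], and the sum carries a further factor $N$ in [HPW20]. Multistep schemes reduce this accumulation by regressing on longer stretches of each path [GT16, GPW22, BM23]. At $\theta=0$, Theorem 2 gives a one-step scheme with no accumulation, at the price of measuring approximation in a Sobolev norm.

**The geometry of value fitting:** Fitted value iteration can diverge [TVR96], and its usual guarantees involve the inherent Bellman error of the class [MS08]. Mou [Mou26] uses ellipticity and updates in a Sobolev norm to remove this quantity for convex classes when only the drift is controlled, which corresponds to $\theta=0$. We also fit in a norm supplied by ellipticity. Losses on differences or derivatives appear in [Ber97, COJ+17], and the Dirichlet norm appears in the analysis of temporal difference learning in [Oll18].

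**The Cordes condition:** The assumption $\theta<1$ is of Cordes type [Cor56]. Testing such equations against the Laplacian and applying the Miranda–Talenti inequality is classical, and underlies the finite element methods of Smears and Süli [SS16]. Lemmas 1 and 2 adapt this argument to a Markov transition operator, with no smoothness required of the fitted functions.

## 2 Problem setup

### 2.1 Reference process

We treat two reference processes together. Each has invariant law $\mu$ and transition operator
$$Pu(x):=e^{h\mathcal L}u(x)=\mathbb E\,u(\rho x+\tau\xi),\qquad \xi\sim\mathcal N(0,I_d).$$

| State space | $\mu$ | $\mathcal L$ | $(\rho,\tau^2)$ |
|---|---|---|---|
| $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ | uniform | $\Delta$ | $(1,\,2h)$ |
| $\mathbb R^d$ | $\mathcal N(0,I_d)$ | $\Delta-x\cdot\nabla$ | $(e^{-h},\,1-e^{-2h})$ |

The second row also covers $\mathcal L=\Delta$ on $\mathbb R^d$. With $\sigma^2=1+2t$, the variables $t'=\log\sigma$ and $x'=x/\sigma$ put that equation in Gaussian form, with driver $\sigma^2f(t,\sigma x',y,z/\sigma,\Gamma/\sigma^2)$. This does not change $\theta$.

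Gaussian integration by parts gives
$$\nabla Pu(x)=\frac\rho\tau\,\mathbb E[u(\rho x+\tau\xi)\,\xi],\qquad \nabla^2Pu(x)=\frac{\rho^2}{\tau^2}\,\mathbb E[u(\rho x+\tau\xi)(\xi\xi^\top-I)]. \tag{2}$$

### 2.2 Bellman operator

Let $t_i=ih$. For functions $y,z,\Gamma$, write $f_i(y,z,\Gamma)$ for the function $x\mapsto f(t_{i+1},x,y(x),z(x),\Gamma(x))$. The exact scheme is
$$v_N^*=g,\qquad v_i^*=\mathcal T_iv_{i+1}^*,\qquad \mathcal T_iu:=Pu+hf_i(u,\nabla Pu,\nabla^2Pu).$$
This is the scheme of [FTW11], up to where the arguments $t$ and $y$ are evaluated.

On the torus, a driver $f=\max_\alpha B_\alpha(x):\Gamma$ gives
$$\mathcal T_iu(x)=\max_\alpha\mathbb E\Big[u(x+\tau\xi)\Big(1+\tfrac12\xi^\top B_\alpha(x)\xi-\tfrac12\operatorname{tr}B_\alpha(x)\Big)\Big]. \tag{3}$$
If $B_\alpha\succeq0$ and $\operatorname{tr}B_\alpha\le2$, the weights are nonnegative and have mean one. Then $\mathcal T_i$ is the Bellman operator of a Markov decision process, so it is monotone and nonexpansive in the supremum norm. Both of our lower bounds use drivers of this kind, so the instability is caused by the regression.

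## 3 From the energy norm to the algorithm

### 3.1 Population-level iterates

We use a class $\mathcal F$ for values, and a class $\mathcal G$ for the entries of gradients and Hessians. Given a Hilbertian norm $\|\cdot\|_\diamond$, backward regression starts from $U_N=g$ and sets
$$\begin{aligned}(Z_i,\Gamma_i)&=\Pi_{\mathcal G}(\nabla PU_{i+1},\nabla^2PU_{i+1}),\\ Q_i&=PU_{i+1}+hf_i(U_{i+1},Z_i,\Gamma_i),\\ U_i&=\operatorname*{arg\,min}_{u\in\mathcal F}\|u-Q_i\|_\diamond .\end{aligned} \tag{4}$$
*Ordinary least squares* uses the $\mathbb L^2(\mu)$ norm. A common variant adds the driver after the regression:
$$U_i=\Pi_{\mathcal F}PU_{i+1}+hf_i(U_{i+1},Z_i,\Gamma_i). \tag{5}$$

A nonlinear function of the Hessian can turn a small oscillating error into a slowly varying one, which the diffusion hardly damps. The loss should therefore penalize oscillation. Let $A:=(I-P)/h$, and define the *energy norm*
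$$\|u\|_h^2:=\|u\|^2+\langle u,Au\rangle=\mathbb E\,u(X)^2+\frac1{2h}\mathbb E\big(u(X)-u(\widetilde X)\big)^2, \tag{6}$$
where $X\sim\mu$ and $\widetilde X$ is obtained from $X$ by one step of the reference process. We call (4) with this norm *energy regression*.

### 3.2 Data-driven algorithm

Each time step uses two fresh batches of $n$ independent samples.

1. Draw pairs $(X,\xi)\sim\mu\otimes\mathcal N(0,I_d)$. Fit each entry of $(Z_i,\Gamma_i)$ by least squares over $\mathcal G$. The responses are the random variables whose means appear in (2), with $u=U_{i+1}$ and $x=X$.
2. Draw pairs $(X,\widetilde X)$ as in (6), each with an independent $\xi$. Put $Y(x)=U_{i+1}(\rho x+\tau\xi)+hf_i(U_{i+1},Z_i,\Gamma_i)(x)$. Choose $U_i\in\mathcal F$ to minimize the sample mean of
$$\big(u(X)-Y(X)\big)^2+\frac1{2h}\big(u(X)-u(\widetilde X)-Y(X)+Y(\widetilde X)\big)^2. \tag{7}$$

Since $\mathbb E_\xi Y(x)=Q_i(x)$, the mean of (7) is $\|u-Q_i\|_h^2$ plus a constant. The algorithm needs neither nested simulation nor derivatives of the fitted functions.

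## 4 Theoretical guarantees

### 4.1 Technical assumptions

**Assumption 1 (driver).** The functions $g$ and $f(t,\cdot,0,0,0)$ lie in $\mathbb L^2(\mu)$. The driver is measurable in $x$, and
$$|f(t,x,y,z,\Gamma)-f(t,x,y',z',\Gamma')|\le K(|y-y'|+|z-z'|)+\theta|\Gamma-\Gamma'|.$$

**Assumption 2 (function classes).** The classes $\mathcal F$ and $\mathcal G$ are nonempty convex subsets of $\mathbb L^2(\mu)$.

The driver need not be convex, or continuous in $x$. Assumption 1 covers Bellman and Isaacs equations whose diffusion matrices satisfy $|a-I|\le\theta$ and whose drifts are within $K$ of the reference drift. After rescaling, $\theta<1$ allows every ellipticity ratio in dimension one, and every ratio below $3+2\sqrt2$ in dimension two. In any dimension, it allows an arbitrary ratio for the variance of one coordinate that is uncorrelated with the others.

For a sequence $e=(e_0,\dots,e_N)$, define the discrete parabolic norm
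$$[\![e]\!]^2:=\max_i\|e_i\|_h^2+h\sum_{i=1}^N\|Ae_i\|^2 .$$
Let $v$ be a reference sequence in $\mathbb L^2(\mu)$ with $v_N=g$, and put $(z_i,\gamma_i)=(\nabla Pv_{i+1},\nabla^2Pv_{i+1})$. With $\eta_i=w_i-v_i$ and sums over $0\le i<N$, define
$$\begin{aligned}\operatorname{Err}(v)^2&:=[\![U-v]\!]^2+h\sum_i\|(Z_i,\Gamma_i)-(z_i,\gamma_i)\|^2,\\ \operatorname{App}(v)^2&:=\inf_{w\in\mathcal F^{N+1}}\Big\{[\![\eta]\!]^2+h\sum_i\Big\|\frac{\eta_{i+1}-\eta_i}h\Big\|^2\Big\}+h\sum_i\operatorname{dist}\big((z_i,\gamma_i),\mathcal G\big)^2,\\ \operatorname{Res}(v)^2&:=h\sum_i\Big\|\frac{\mathcal T_iv_{i+1}-v_i}h\Big\|^2 .\end{aligned}$$
We have $\operatorname{Res}(v^*)=0$. The quantity $\operatorname{App}(v^*)$ measures only how well the classes approximate the solution and its derivatives.

### 4.2 Instability of ordinary least squares

**Theorem 1.** *Let $\theta\in(0,1]$ and let $k\ge1$ be an integer. On $\mathbb T^3$, take $f=\theta\max(\Gamma_{11},\Gamma_{22})$ and $g=\sqrt2\cos x_3$. There is a three-dimensional linear space $\mathcal F=\mathcal G$, containing the constants and depending only on $(\theta,k)$, with the following property. For every $N\ge Tk^2$ we have $\operatorname{App}(v^*)^2\le2+4T$, while ordinary least squares, in either form (4) or (5), returns*
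$$\|U_0-v_0^*\|\ge e^{-T}\Big\{\frac12\Big(1+\frac{\theta^2hk^2}{2000}\Big)^N-1\Big\}.$$

See Section 5.1 for the proof. For $h\le1$, the choice $k=\lfloor h^{-1/2}\rfloor$ gives growth $\exp(c\theta^2N)$. For fixed features, the error stays exponentially large in $\theta^2k^2T$ however small the step is. The example is positively homogeneous in $g$, so an exponentially small approximation error can produce an error of order one.

### 4.3 Oracle inequality for energy regression

We allow inexact regressions. Let $U_i\in\mathcal F$, let the entries of $(Z_i,\Gamma_i)$ lie in $\mathcal G$, and define $Q_i$ as in (4). Write
$$\varepsilon_i:=\|U_i-Q_i\|_h^2-\inf_{u\in\mathcal F}\|u-Q_i\|_h^2 .$$
Let $\varepsilon_i'$ be the sum of the excess $\mathbb L^2$ risks of the $d+d^2$ derivative regressions at step $i$. Both vanish for the population-level iterates.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\theta<1$, and $h\le(1-\theta)/4$. For every reference sequence $v$,*
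$$\operatorname{Err}(v)^2\le C\Big\{\operatorname{App}(v)^2+\operatorname{Res}(v)^2+\sum_i\Big(\frac{\varepsilon_i}h+h\varepsilon_i'\Big)\Big\},$$
*where $C$ depends only on $(\theta,K,T)$.*

See Section 5.2 for the proof. In particular, the population-level iterates satisfy $\operatorname{Err}(v^*)\le C\operatorname{App}(v^*)$, which is the inequality that fails in Theorem 1. Since $\|A\|\le1/h$, the $\mathcal F$-part of $\operatorname{App}(v^*)$ is at most $CN\max_i\operatorname{dist}(v_i^*,\mathcal F)$. Even plain $\mathbb L^2$ approximation errors are thus amplified at most linearly.

For smooth solutions, the bound can be written in continuous time. Put
$$\|\eta\|_{\mathbb W}^2:=\sup_t\big(\|\eta\|^2+\|\nabla\eta\|^2\big)+\int_0^T\big(\|\partial_t\eta\|^2+\|\mathcal L\eta\|^2\big)dt .$$

**Corollary 1.** *In the setting of Theorem 2, suppose $V\in C^2([0,T];\mathbb L^2(\mu))$ solves (1) and $S:=\sup_t(\|\partial_t^2V\|+\|\mathcal L^2V\|)<\infty$. With $v_i=V(t_i)$, the population-level iterates satisfy*
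$$\operatorname{Err}(v)\le C\Big\{\inf_{w:[0,T]\to\mathcal F}\|w-V\|_{\mathbb W}+\sup_t\operatorname{dist}\big((\nabla V,\nabla^2V)(t),\mathcal G\big)+Sh\Big\}.$$

See Appendix A for the proof.

### 4.4 Guarantee for the data-driven algorithm

For independent random signs $\epsilon_j$, let
$$\mathfrak R_n:=\sup_{x_1,\dots,x_n}\mathbb E\sup_{u\in\mathcal F\cup\mathcal G}\Big|\frac1n\sum_{j=1}^n\epsilon_ju(x_j)\Big| .$$
We assume that empirical minimizers exist, with the usual measurability conventions.

**Theorem 3.** *In the setting of Theorem 2, suppose that $g$, $f(t,\cdot,0,0,0)$ and all functions in $\mathcal F\cup\mathcal G$ are bounded by $R$. The algorithm of Section 3.2 satisfies*
$$\mathbb E\operatorname{Err}(v)^2\le C\Big\{\operatorname{App}(v)^2+\operatorname{Res}(v)^2+\big(dN^3+d^2N\log(2n)\big)R\,\mathfrak R_n\Big\}.$$

See Section 5.3 for the proof. We have not optimized the powers of $N$ and $d$.

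**Examples:** The convex hull of a class bounded by $R$ with pseudo-dimension $p$ has $\mathfrak R_n\lesssim R\sqrt{p/n}$. This covers bounded convex sets of linear predictors and ensembles of bounded deep networks. It also covers two-layer $\tanh$ networks of any width whose output weights have $\ell_1$ norm at most $R$, with $p=O(d)$. In each case, $\operatorname{poly}(d,N,p,R,1/\epsilon)$ samples bring the statistical term below $\epsilon^2$.

### 4.5 Sharpness of the threshold

Call an inner product on $C^\infty(\mathbb T^d)$ *admissible* if its norm is bounded by a multiple of some $C^r$ norm. Weighted $\mathbb L^2$ norms, Sobolev norms of every order and the energy norm are admissible. The inner product may depend on $h$.

**Theorem 4.** *For every $\theta\in(1,2]$ there are $d\in\mathbb N$ and $c>0$ such that the following holds on $\mathbb T^d$. For every $h\le c$ and every admissible inner product $\langle\cdot,\cdot\rangle_\diamond$, there are a smooth field $B\succeq0$ with $\operatorname{tr}B\le\theta$ and a trigonometric polynomial $\phi$ such that the scheme (4), with*
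$$f=B(x):\Gamma,\qquad g=\phi,\qquad\mathcal F=\operatorname{span}\{\phi\},\qquad\mathcal G=\mathbb L^2(\mu),$$
*returns $\|U_0\|\ge(1+c)^N$, although $\max_i\|v_i^*\|_\infty\le3^{d/2}$.*

See Section 5.4 for the proof. Since $|B|\le\operatorname{tr}B$, Assumption 1 holds with constant $\theta$. The diffusion matrix lies between $I$ and $3I$, and the comparator $w=0$ gives $\operatorname{App}(v^*)=O(N)$. Hence no choice of quadratic loss extends Theorem 2 to any $\theta>1$, even with a subexponential approximation factor.

## 5 Proofs

### 5.1 Proof of Theorem 1

Set $\delta=\theta/40$ and $s=hk^2\le1$. Define
$$a=\cos kx_1-\cos kx_2,\qquad b=\cos kx_1+\cos kx_2,\qquad \psi=\sqrt2\cos x_3,\qquad \chi=\sqrt{2/3}\,(1+\cos x_3).$$
Each has norm one. Let $\phi=\psi+\delta a\chi$. Take $\mathcal F=\mathcal G$ to be the span of the orthogonal functions $1,\phi,b\chi$, and let $\Pi$ be the projection onto it.

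The driver vanishes on functions of $x_3$, so $v_i^*=e^{-(T-t_i)}\psi$. Comparing with zero gives $\operatorname{App}(v^*)^2\le2+4T$.

**One step of the scheme.** Put $p=e^{-s}$, $q=e^{-h}$ and $r=\langle\chi,P\chi\rangle=(2+q)/3\ge q$. The operators $S_\pm=h(\partial_1^2\pm\partial_2^2)P$ are self-adjoint and annihilate $1$ and $\psi$. They satisfy
$$S_+(a\chi)=S_-(b\chi)=-sp\,aP\chi,\qquad S_-(a\chi)=S_+(b\chi)=-sp\,bP\chi .$$
If $\Gamma=\Pi\nabla^2PU$, then $hf(\Gamma)=\frac\theta2(\Pi S_+U+|\Pi S_-U|)$.

Let $\omega=|b|\chi$. The product formula for cosines gives $\mathbb E|b|=8/\pi^2$, so
$$m:=\langle\omega,\psi\rangle=\frac{8}{\sqrt3\,\pi^2}>0.467 .$$
Shifting both $x_1$ and $x_2$ by $\pi/k$ fixes $\omega$ and changes the signs of $a$ and $b$. Hence, for $U=\text{const}+y\phi+j\omega$ with $y,j\ge0$,
$$\langle U,\psi\rangle=y+mj,\qquad\langle U,aP\chi\rangle=\delta ry,\qquad\langle U,bP\chi\rangle=0 .$$
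By self-adjointness, $\Pi S_-U=-\delta spry\,b\chi$. In the same way, $\Pi PU+hf(\Gamma)=\text{const}+y'\phi+j'\omega$ with
$$y'=\frac{q(y+mj)+\delta^2pr(1-\theta s/2)\,y}{1+\delta^2},\qquad j'=\frac\theta2\,\delta spr\,y .$$

**Growth.** We have $r\ge q$, $p\ge e^{-1}$ and $p(1-\theta s/2)\ge\max(0,1-3s/2)$. Therefore
$$y'\ge q\big\{(1-1.5\,\delta^2s)y+0.46j\big\},\qquad j'\ge0.18\,q\theta\delta sy .$$
Let $J=y+0.4j$. Since $0.072\,\theta\delta-1.5\,\delta^2\ge\theta^2/2000$, we obtain
$$J'\ge q\,(1+\theta^2s/2000)\,J .$$
This treats (5). The form (4) applies $\Pi$ once more. That replaces $(y',j')$ by $(y'+mj'/(1+\delta^2),\,0)$, which does not decrease $J$.

In both forms $U_{N-1}=q\phi/(1+\delta^2)$. Iterating gives
$$\langle U_0,\psi\rangle\ge J_0\ge\tfrac12e^{-T}(1+\theta^2s/2000)^N .$$
Subtracting $\langle v_0^*,\psi\rangle=e^{-T}$ finishes the proof. ∎

### 5.2 Proof of Theorem 2

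Put $\kappa=(1-\theta)/4$. We use two lemmas.

**Lemma 1.** *We have $0\preceq A\preceq h^{-1}I$. For $u\in\mathbb L^2(\mu)$,*
$$\|\nabla Pu\|^2\le\langle u,Au\rangle\qquad\text{and}\qquad\|\nabla^2Pu\|\le\|Au\| .$$

**Lemma 2.** *Let $h\le\kappa$. If $e,r\in\mathbb L^2(\mu)$ and $a\ge0$ satisfy $\|r\|\le\theta\|Ae\|+2K\|e\|_h+a$, then*
$$\|Pe+hr\|_h^2\le\Big(1+\frac{1+4K^2}\kappa h\Big)\|e\|_h^2-2\kappa h\|Ae\|^2+\frac h\kappa a^2 .$$

They are proved in Sections 5.2.1 and 5.2.2. With $a=0$, they show that $\mathcal T_i$ is $(1+O(h))$-Lipschitz in the energy norm.

We also use two facts about projection onto a closed convex subset of a Hilbert space. The projection is nonexpansive. A point of the set whose squared distance to a target is within $\varepsilon$ of the minimum lies within $\sqrt\varepsilon$ of the projection of that target.

**Derivative regressions.** Let $D_i=\operatorname{dist}((z_i,\gamma_i),\mathcal G)+\sqrt{\varepsilon_i'}$. These two facts and Lemma 1 give
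$$\|Z_i-z_i\|\le\|U_{i+1}-v_{i+1}\|_h+D_i,\qquad\|\Gamma_i-\gamma_i\|\le\|A(U_{i+1}-v_{i+1})\|+D_i . \tag{8}$$

**Value regression.** Fix $w\in\mathcal F^{N+1}$, and put $\eta_i=w_i-v_i$ and $e_i=U_i-w_i$. Then $e_N=-\eta_N$, and $Q_i-w_i=Pe_{i+1}+hr_i$ with
$$r_i=\frac{\eta_{i+1}-\eta_i}h-A\eta_{i+1}+\frac{\mathcal T_iv_{i+1}-v_i}h+f_i(U_{i+1},Z_i,\Gamma_i)-f_i(v_{i+1},z_i,\gamma_i).$$
By Assumption 1, (8) and $U-v=e+\eta$,
$$\|r_i\|\le\theta\|Ae_{i+1}\|+2K\|e_{i+1}\|_h+a_i,$$
where
$$a_i=\frac{\|\eta_{i+1}-\eta_i\|}h+2\|A\eta_{i+1}\|+2K\|\eta_{i+1}\|_h+\frac{\|\mathcal T_iv_{i+1}-v_i\|}h+(K+1)D_i .$$
The energy projection fixes $w_i$, so $\|e_i\|_h\le\|Q_i-w_i\|_h+\sqrt{\varepsilon_i}$. By Young's inequality and Lemma 2,
$$\begin{aligned}\|e_i\|_h^2&\le(1+h)\|Q_i-w_i\|_h^2+\frac{2\varepsilon_i}h\\&\le(1+Ch)\|e_{i+1}\|_h^2-2\kappa h\|Ae_{i+1}\|^2+\frac{2h}\kappa a_i^2+\frac{2\varepsilon_i}h .\end{aligned}$$

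**Summation.** Dropping the negative term and applying the discrete Grönwall inequality bounds $\max_i\|e_i\|_h^2$. Summing the recursion over $i$ then bounds $h\sum_i\|Ae_{i+1}\|^2$. Together,
$$[\![e]\!]^2\le C\Big\{\|\eta_N\|_h^2+h\sum_ia_i^2+\sum_i\frac{\varepsilon_i}h\Big\}.$$
Now use $[\![U-v]\!]\le[\![e]\!]+[\![\eta]\!]$, bound the derivative errors by (8), and take the infimum over $w$. ∎

#### 5.2.1 Proof of Lemma 1

Expand $u=\sum_\lambda u_\lambda$ over the eigenspaces of $-\mathcal L$. These consist of Fourier modes or Hermite polynomials. The gradients of different components are orthogonal, and so are their Hessians.

We have $\|\nabla u_\lambda\|^2=\lambda\|u_\lambda\|^2$. Also, $\|\nabla^2u_\lambda\|^2$ equals $\lambda^2\|u_\lambda\|^2$ on the torus and $\lambda(\lambda-1)\|u_\lambda\|^2$ in the Gaussian case. The operators $P$ and $A$ act on $u_\lambda$ by $e^{-h\lambda}$ and $(1-e^{-h\lambda})/h$. All claims follow from
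$$0\le\lambda e^{-h\lambda}\le\frac{1-e^{-h\lambda}}h\le\frac1h .\qquad∎$$

#### 5.2.2 Proof of Lemma 2

Write $Pe+hr=e+h(r-Ae)$. Since $hA\preceq I$,
$$\begin{aligned}\langle Pe+hr,A(Pe+hr)\rangle&\le\langle e,Ae\rangle+2h\langle Ae,r-Ae\rangle+h\|r-Ae\|^2\\&=\langle e,Ae\rangle+h\big(\|r\|^2-\|Ae\|^2\big).\end{aligned}$$
Since $\|Pe\|\le\|e\|$ and $h\le\kappa$, we also have $\|Pe+hr\|^2\le(1+h/\kappa)\|e\|^2+2\kappa h\|r\|^2$. Adding the two bounds,
$$\|Pe+hr\|_h^2\le(1+h/\kappa)\|e\|_h^2-h\|Ae\|^2+h(1+2\kappa)\|r\|^2 .$$
Let $b=2K\|e\|_h+a$. Convexity of the square gives $\|r\|^2\le\theta\|Ae\|^2+b^2/(1-\theta)$, and hence
$$(1+2\kappa)\|r\|^2\le(1-2\kappa)\|Ae\|^2+\frac{b^2}{2\kappa}.$$
The claim follows from $b^2\le8K^2\|e\|_h^2+2a^2$. ∎

### 5.3 Proof of Theorem 3

Condition on all earlier batches. The expected excess risk of an empirical minimizer is at most the expected supremum of population risk minus empirical risk.

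Consider a squared loss with predictors bounded by $R'$, responses $W_1,\dots,W_n$, and Rademacher complexity at most $\mathfrak R$. Given the data, the loss is $2(R'+\max_j|W_j|)$-Lipschitz in the prediction. Symmetrization and the contraction principle [LT91, Theorem 4.12] therefore bound the expected supremum by
$$4\big(R'+\mathbb E\max_j|W_j|\big)\mathfrak R .$$

For each derivative regression, $\rho^2/\tau^2\le1/(2h)$ and Gaussian tails give $\mathbb E\max_j|W_j|\le CR\log(2n)/h$. Thus
$$\mathbb E\varepsilon_i'\le Cd^2R\log(2n)\,\mathfrak R_n/h .$$

For the value regression, Assumption 1 gives $|Y|\le CdR$. We apply the bound separately to the two squares in (7). The predictors $u(x)-u(\tilde x)$ are bounded by $2R$ and have complexity at most $2\mathfrak R_n$. Thus $\mathbb E\varepsilon_i\le CdR\,\mathfrak R_n/h$. Taking expectations in Theorem 2 completes the proof. ∎

### 5.4 Proof of Theorem 4

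Write $\mathcal T_Bu=Pu+hB:\nabla^2Pu$. The following lemma treats losses that share the symmetries of the torus.

**Lemma 3.** *For $\theta\in(1,2]$ there are $d$ and $s_0>0$ with the following property. Let $k\ge1$ be an integer with $s:=hk^2\le s_0$. Let $\mathcal M$ be a Fourier multiplier on $\mathbb T^d$ whose symbol is positive and invariant under signed permutations. Then there are a smooth $B\succeq0$ with $\operatorname{tr}B\le\theta$ and a real $\phi\ne0$ with frequencies in $\{0,\pm k\}^d$ such that*
$$\langle\mathcal T_B\phi,\mathcal M\phi\rangle\ge(1+s)\langle\phi,\mathcal M\phi\rangle .$$

We prove the lemma in Section 5.4.1 and first deduce the theorem. Consider the compact group of maps $\sigma(x)=Ox+x_0$, where $O$ is a signed permutation matrix. Average the loss over its Haar measure:
$$\langle u,w\rangle_\flat:=\int\langle u\circ\sigma,w\circ\sigma\rangle_\diamond\,d\sigma .$$
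Admissibility makes the integrand continuous, so this is an invariant admissible inner product.

Extend it sesquilinearly. By translation invariance, distinct exponentials $e^{\mathrm i\zeta\cdot x}$ are orthogonal. Their squared norms are positive and invariant under signed permutations of $\zeta$. Fourier series of smooth functions converge in every $C^r$. Hence $\langle u,\phi\rangle_\flat=\langle u,\mathcal M\phi\rangle$ for all smooth $u$ and trigonometric polynomials $\phi$, with $\mathcal M$ as in Lemma 3.

Let $c=s_0/4$ and $k=\lfloor\sqrt{s_0/h}\rfloor$, so that $c\le s\le s_0$. Take $(B,\phi)$ from the lemma. Its inequality holds on average over $\sigma$, so for some $\sigma$,
$$\langle(\mathcal T_B\phi)\circ\sigma,\phi\circ\sigma\rangle_\diamond\ge(1+c)\|\phi\circ\sigma\|_\diamond^2 .$$
Moreover, $(\mathcal T_B\phi)\circ\sigma=\mathcal T_{B'}(\phi\circ\sigma)$ with $B'=O^\top(B\circ\sigma)O$. Replace $(B,\phi)$ by $(B',\phi\circ\sigma)$, and normalize so that $\|\phi\|=1$.

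Each step of (4) now multiplies the coefficient of $\phi$ by $\langle\mathcal T_B\phi,\phi\rangle_\diamond/\|\phi\|_\diamond^2\ge1+c$. On the other hand, $\phi$ has at most $3^d$ frequencies, so (3) gives $\|v_i^*\|_\infty\le\|\phi\|_\infty\le3^{d/2}$. ∎

#### 5.4.1 Proof of Lemma 3

Since $\theta>1$, we can fix an integer $W\ge2$ such that
$$\theta W^3\,50^{-1/W}-(W+1)(W^2+2W)\ge3(W+1). \tag{9}$$
Let $\ell_0=W^2$, $\ell_1=W^2+2W\le2\ell_0$ and $\Lambda=\{\ell_0,\ell_0+2,\dots,\ell_1\}$. Set $s_0=1/(150\ell_1^2)$. The dimension $d\ge2\ell_1$ is chosen below and depends only on $\theta$.

Let $m_\ell$ be the common value of the symbol on frequencies in $\{0,\pm k\}^d$ with exactly $\ell$ nonzero entries. We distinguish two cases.

**Case 1: $m_{\ell'}\ge2500\,m_\ell$ for some $\ell,\ell'\in\Lambda$.** Choose frequencies $\zeta,\zeta'\in\{0,k\}^d$ with disjoint supports of sizes $\ell,\ell'$. Put $e=\sqrt2\cos(\zeta\cdot x)$, $e'=\sqrt2\cos(\zeta'\cdot x)$ and $t=\sqrt{m_\ell/m_{\ell'}}\le1/50$. Take
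$$\phi=e+te',\qquad B=\frac12\Big(1-\frac{ee'}2\Big)\frac{\zeta\zeta^\top}{|\zeta|^2}.$$
Then $B\succeq0$, $\operatorname{tr}B\le1$ and $\langle\phi,\mathcal M\phi\rangle=2m_\ell$. With $p=\exp(-\ell s)$ and $p'=\exp(-\ell's)$,
$$\mathcal T_B\phi=pe+tp'e'-\frac{\ell sp}2\Big(e-\frac{e^2e'}2\Big).$$
The functions $e,e'$ are independent under $\mu$. Also $p\ge1-\ell s\ge1/2$ and $p'\ge1-2\ell s$. Therefore
$$\frac{\langle\mathcal T_B\phi,\mathcal M\phi\rangle}{m_\ell}=p\Big(1-\frac{\ell s}2\Big)+p'+\frac{\ell sp}{4t}\ge2-\frac72\ell s+\frac{25}4\ell s\ge2(1+s).$$

**Case 2: all ratios are below $2500$.** Rescale $\mathcal M$ so that $1\le m_\ell\le2500$ on $\Lambda$. Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in $k$ and in these weights.

Put $c_j=\sqrt2\cos kx_j$, $\omega_j=\sin kx_j$ and $c_I=\prod_{j\in I}c_j$. The functions
$$\phi_\ell=\binom d\ell^{-1/2}\sum_{|I|=\ell}c_I$$
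are orthonormal, with $\Delta\phi_\ell=-\ell k^2\phi_\ell$ and $\mathcal M\phi_\ell=m_\ell\phi_\ell$. Take $\phi=\sum_{\ell\in\Lambda}m_\ell^{-1/2}\phi_\ell$. Then
$$\langle\phi,\mathcal M\phi\rangle=W+1,\qquad\|\phi\|\le\sqrt{W+1},\qquad\|\mathcal M\phi\|\le50\sqrt{W+1}. \tag{10}$$

We first use the auxiliary field $B_0=(2\theta/d)\,\omega\omega^\top$. Summing over ordered pairs,
$$B_0:\nabla^2c_I=\frac{2\theta k^2}d\Big\{2\sum_{i\ne j\in I}\omega_i^2\omega_j^2\,c_{I\setminus\{i,j\}}-\sum_{i\in I}\omega_i^2c_I\Big\}.$$
In one coordinate, projection onto $\operatorname{span}\{1,c_i\}$ sends $\omega_i^2$ to $1/2$ and $\omega_i^2c_i$ to $c_i/4$. Each set of size $\ell-2$ arises from $(d-\ell+2)(d-\ell+1)$ triples $(I,i,j)$. Hence the projection of $B_0:\nabla^2\phi_\ell$ onto the span of all the $c_I$ is
$$\theta k^2\Big(\beta_\ell\,\phi_{\ell-2}-\frac\ell{2d}\phi_\ell\Big),\qquad\beta_\ell=\frac{\sqrt{\ell(\ell-1)(d-\ell+2)(d-\ell+1)}}d .$$
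It follows that
$$k^{-2}\langle\Delta\phi+B_0:\nabla^2\phi,\mathcal M\phi\rangle=\theta\sum_{\ell\in\Lambda\setminus\{\ell_0\}}\beta_\ell\sqrt{\frac{m_{\ell-2}}{m_\ell}}-\Big(1+\frac\theta{2d}\Big)\sum_{\ell\in\Lambda}\ell .$$
In the first sum, $\beta_\ell\ge\ell_0(1-\ell_1/d)$. The $W$ square roots have product $\sqrt{m_{\ell_0}/m_{\ell_1}}\ge1/50$, so their sum is at least $W\,50^{-1/W}$ by the AM–GM inequality. With (9), this gives
$$k^{-2}\langle\Delta\phi+B_0:\nabla^2\phi,\mathcal M\phi\rangle\ge3(W+1)-o(1). \tag{11}$$

Next we enforce the trace bound. Let
$$B=\frac{\theta\,\omega\omega^\top}\nu,\qquad\nu=\frac d2+\sqrt{1+\big(|\omega|^2-d/2\big)^2}\ \ge|\omega|^2 .$$
This field is smooth and positive semidefinite, with $\operatorname{tr}B\le\theta$. We have $B_0-B=(2\nu/d-1)B$. The variable $|\omega|^2-d/2$ is a sum of $d$ independent, bounded, centered variables, so $\|B_0-B\|_{\mathbb L^4}=O(d^{-1/2})$.

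We use the following form of Bonami's lemma [O'D14, Corollary 9.6]. If independent variables have first and third moments $0$, second moment $1$ and fourth moment at most $9$, then every multilinear polynomial $F$ in them of degree at most $\ell_1$ satisfies $\|F\|_{\mathbb L^4}\le3^{\ell_1/2}\|F\|$. This applies to $\mathcal M\phi$ as a polynomial in the $c_j$.

Also $\|\nabla^2\phi\|=\|\Delta\phi\|\le\ell_1k^2\|\phi\|$. By Hölder's inequality and (10),
$$|\langle(B_0-B):\nabla^2\phi,\mathcal M\phi\rangle|\le\|B_0-B\|_{\mathbb L^4}\,\|\nabla^2\phi\|\,\|\mathcal M\phi\|_{\mathbb L^4}=o(1)\,k^2 .$$
By (11), we can therefore fix $d$ so that
$$\langle\Delta\phi+B:\nabla^2\phi,\mathcal M\phi\rangle\ge2(W+1)k^2 .$$

Finally, the remainder
$$\mathcal T_B\phi-\phi-h(\Delta\phi+B:\nabla^2\phi)=(P-I-h\Delta)\phi+hB:\nabla^2(P-I)\phi$$
has norm at most $(\frac12+\theta)(\ell_1s)^2\|\phi\|\le3(\ell_1s)^2\|\phi\|$. Using (10) and $s\le s_0$,
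$$\langle\mathcal T_B\phi,\mathcal M\phi\rangle\ge(W+1)(1+2s-150\ell_1^2s^2)\ge(W+1)(1+s).\qquad∎$$

## 6 Discussion

A single quadratic loss makes backward regression stable for all convex classes and all drivers with $\theta<1$, in every dimension. For $\theta>1$ and large dimension, no quadratic loss does so. Several questions remain.

- We do not decide the endpoint $\theta=1$, where the equation may degenerate. The dimension in Theorem 4 grows quickly as $\theta\downarrow1$, and we do not determine the threshold in a fixed dimension.
- Theorem 4 concerns one-step regression with a loss fixed in advance. It does not exclude multistep methods, or losses and sampling laws adapted to the equation or the current policy.
- Our upper bounds cover neural networks through their convex hulls and give no bound on training time. Extending them to a fixed nonconvex architecture would require a replacement for the nonexpansiveness of the projection.

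## A Proof of Corollary 1

The nonzero eigenvalues of $-\mathcal L$ are at least one. The expansion in Section 5.2.1 therefore gives, at every time,
$$\max\big\{\|(A+\mathcal L)V\|,\ \|\nabla(P-I)V\|,\ \|\nabla^2(P-I)V\|\big\}\le h\|\mathcal L^2V\|\le Sh . \tag{12}$$
Subtracting equation (1) at time $t_{i+1}$,
$$\begin{aligned}\frac{\mathcal T_iv_{i+1}-v_i}h={}&\Big(\frac{v_{i+1}-v_i}h-\partial_tV(t_{i+1})\Big)-(A+\mathcal L)v_{i+1}\\&+f_i(v_{i+1},z_i,\gamma_i)-f_i(v_{i+1},\nabla v_{i+1},\nabla^2v_{i+1}).\end{aligned}$$
Taylor's formula, (12) and Assumption 1 give $\operatorname{Res}(v)\le CSh$. By (12) again, $(z_i,\gamma_i)$ is within $2Sh$ of $(\nabla V,\nabla^2V)(t_{i+1})$. This bounds the $\mathcal G$-part of $\operatorname{App}(v)$.

For the $\mathcal F$-part, let $\eta=w-V$ have finite $\mathbb W$-norm, and put $\eta_i=\eta(t_i)$. The eigenvalues of $A$ are at most those of $-\mathcal L$, so $\|\eta_i\|_h^2\le\|\eta_i\|^2+\|\nabla\eta_i\|^2$. Cauchy–Schwarz gives
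$$h\sum_i\Big\|\frac{\eta_{i+1}-\eta_i}h\Big\|^2\le\int_0^T\|\partial_t\eta\|^2dt .$$
For $t\in[t_{i-1},t_i]$, the bound $\|A\|\le1/h$ gives
$$\|A\eta_i\|\le\|\mathcal L\eta(t)\|+\frac1h\int_{t_{i-1}}^{t_i}\|\partial_t\eta(t')\|\,dt' .$$
Squaring, integrating over $t$ and summing over $i$ yields $h\sum_{i=1}^N\|A\eta_i\|^2\le2\|\eta\|_{\mathbb W}^2$. The corollary now follows from Theorem 2. ∎
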